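# The Minimax Sample Complexity of Policy Optimization with Linear Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many calls to a generative model are needed to minimize cost among the policies that satisfy a linear temporal logic (LTL) formula with maximal probability. With $S$ states, $A$ actions and nonzero transition probabilities at least $\beta$, the answer is $SA\,n^\star$, where

$$
n^\star=\frac1\beta+\min\Big\{T,\frac{S^2}{\beta}\Big\}\Big(\frac1{\epsilon_\varphi^2}+\frac{B^2}{\epsilon_V^2}\Big)+\min\Big\{h,\frac{S^2}{\beta}\Big\}\frac{G^2}{\epsilon_V^2}.
$$

Here $\epsilon_\varphi$ and $\epsilon_V$ are the tolerances for probability and cost, $T$ and $B$ bound the transient time and cost of an optimal policy, and $h$ and $G$ bound the normalized bias span and the cost in the recurrent phase. The upper bound is attained efficiently, and the lower bound allows adaptive sampling. On every instance, $\tilde O(S^2/(\beta\epsilon^2))$ samples per state-action pair give relative error $\epsilon$. The earlier guarantee of Voloshin, Le, Chaudhuri and Yue, with its explicit value bound, is exponential in $S$.

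## 1 Introduction

An LTL constraint separates what an agent must achieve from the cost of achieving it. Voloshin et al. [1] formulated the resulting learning problem: maximize the probability of satisfying a formula and, subject to that, minimize transient cost plus $\lambda$ times average cost. Given a generative model and a lower bound $\beta$ on nonzero transition probabilities, their main theorem uses

$$
\tilde O\left(\frac1\beta+\frac{S^2\bar V^4}{c_{\min}^2\epsilon_\varphi^4\epsilon_V^2}+\frac{\lambda^2c_{\max}^2}{\epsilon_V^2}\sum_i\frac{|E_i|^2}{(1-\bar\Delta_i)^2}\right) \tag{1}
$$

samples per state-action pair. The $E_i$ are the accepting maximal end components, the $\bar\Delta_i$ are ergodicity coefficients, and $\bar V$ is a value bound. The choice of $\bar V$ that they justify in general is at least $c_{\max}\beta^{-S}$.

Optimal rates have since been found for stochastic shortest paths [16] and for average cost [17, 18]. They do not settle the constrained problem. Charging $B/\epsilon_\varphi$ for failure and applying an optimal shortest-path bound gives $TB^2/(\epsilon_\varphi^2\epsilon_V^2)$. This multiplies the two accuracy requirements and grows without limit in the horizon. We show that both effects can be avoided.

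Our contributions are the following.

1. We give an efficient algorithm that uses $\tilde O(n^\star)$ samples per pair. The two accuracy requirements add, no minimum cost or ergodicity coefficient appears, and every horizon is capped at $S^2/\beta$.
2. We prove that every term of $n^\star$ is necessary. This includes the cap $S^2/\beta$ and the term $1/\beta$ conjectured in [1].
3. We obtain a relative-error guarantee that requires no prior knowledge beyond $\beta$.

Our formulation differs from [1] in two respects. First, the cost guarantee is one-sided, because the two-sided version is impossible (Example 1). Second, the efficient algorithm returns a policy with at most two bits of memory. Theorem 5.3 also covers stationary policies, and Corollary 5.4 gives one policy for all initial states.

## 2 Motivating Examples

**Example 1 (Near Tie).** Take $\lambda=0$. The initial state has two actions, costing $1$ and $2$. They lead to an accepting sink with probabilities $1/2$ and $1/2\pm x$ respectively, and otherwise to a rejecting sink. Cost is counted on accepted runs, so the optimal value is $1/2$ for the minus sign and $1+2x$ for the plus sign.

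The value of a fixed policy differs between the two models by at most $4x$. For $0<x<1/20$, no policy is therefore within $1/5$ of the optimal value in both. As $x\to0$, any fixed number of samples fails to distinguish the models, while the parameters of (1) stay bounded. Thus no algorithm can provide the guarantee $|V_\pi-V^*|<\epsilon_V$ stated in [1]. A nearly probability-optimal policy can be much cheaper than the optimum. We read (1) as a bound for the one-sided requirement $V_\pi\le V^*+\epsilon_V$.

**Example 2 (Slow Corridor).** A robot moves left or right along a corridor of length $k$, each with probability $\beta$, and otherwise stays put. It must exit on the right. In each cell, one unknown action multiplies the rightward probability by $1+\epsilon/k$. Missing these actions in a constant fraction of the cells loses order $\epsilon$ in success probability. Finding one takes order $k^2/(\beta\epsilon^2)$ samples per action. With $k$ of order $S$, this turns out to be a hardest instance, although other instances have exponentially longer horizons.

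## 3 Background and Problem Formulation

### 3.1 Product MDPs

As in [1], we work in the product of the environment with a limit-deterministic Büchi automaton for $\varphi$ [4]. This is an MDP with at most $S$ states, at most $A$ actions per state, known costs $c(s,a)\ge0$, a known initial distribution $d_0$, and known accepting states. The event $\mathrm{acc}$ is that accepting states are visited infinitely often.

The kernel $P$ is unknown. A query at $(s,a)$ returns an independent draw from $P_{sa}$. We write $c_t=c(s_t,a_t)$, $P_{sa}v=\sum_yP(y\mid s,a)v(y)$ and $v(d_0)=\sum_sd_0(s)v(s)$.

An *end component* is a set of states, with nonempty sets of actions, that is closed and strongly connected under those actions. The maximal ones containing an accepting state are the *AMECs* $E_i$. Put $W=\bigcup_iE_i$. Let $p^*(s)$ be the maximal acceptance probability from $s$, and let $Z=\{s:p^*(s)=0\}$. By *gain* we mean $\lambda$ times the long-run average cost. We use the following standard facts [2, Ch. 10], [3, Chs. 8–9].

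- The AMECs are disjoint. They and $Z$ are computable in polynomial time from the support of $P$.
- The function $p^*$ is the maximal probability of reaching $W$. One stationary policy has acceptance probability $p^*$ from every state, and $P_{sa}p^*\le p^*(s)$ for all pairs.
- Each AMEC, restricted to its own actions, has a constant optimal gain $g_i^*$. For a known kernel, linear programming gives a deterministic policy $\pi$ and a function $b$ with $\lambda c_\pi+P_\pi b-b=g_i^*$ on $E_i$.

### 3.2 Problem Formulation

Stationary policies may randomize. A *two-phase policy* follows one stationary policy until it *commits*, and another afterwards. It may commit only in $W$, before acting, with a probability that depends on the current state. Stationary policies are the special case that never commits.

Let $\kappa$ be the first time that the chain of (state, phase) pairs is in a recurrent class, with the phase recorded after the commit decision. Define

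$$
p_\pi(s)=\mathbb P_s^\pi(\mathrm{acc}),\qquad
V_\pi(s)=\mathbb E_s^\pi\Big[\mathbf 1_{\mathrm{acc}}\Big(\sum_{t<\kappa}c_t+\lambda\lim_{m\to\infty}\frac1m\sum_{t<m}c_t\Big)\Big].
$$

For stationary policies this is the objective of [1]. The transient sum ends before $\kappa$, as in their algorithm and worked example.

An *admissible policy* chooses among finitely many two-phase policies at time zero. Its $p_\pi$ and $V_\pi$ are the corresponding averages.

Let $\Pi_{\max}$ be the set of stationary policies with $p_\pi=p^*$ everywhere, and put $V^*=\inf_{\pi\in\Pi_{\max}}V_\pi(d_0)$. Requiring optimality only from $d_0$ gives the same infimum, because a policy can be changed on states it never visits.

**Problem 1.** Given $\epsilon_\varphi,\delta\in(0,1)$ and $\epsilon_V>0$, return an admissible policy that, with probability at least $1-\delta$, satisfies

$$
p_\pi(d_0)\ge p^*(d_0)-\epsilon_\varphi,\qquad V_\pi(d_0)\le V^*+\epsilon_V .
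$$

We call an algorithm *efficient* if it uses a number of arithmetic operations and linear programs that is polynomial in $S$, $A$ and the sample size.

## 4 Approach

### 4.1 End Components and Stopping Rules

We retain the decomposition of [1] into a recurrent and a transient problem. We treat the second as a stopping problem, so that a policy can pass through one AMEC on its way to a better one.

A *rule* $\sigma$ chooses in each state, possibly at random, an action or *stop*. It must stop on $Z$, may stop on $W$, and cannot stop elsewhere. Let $\theta$ be its stopping time. The rule is *proper* if it stops almost surely from every state. Given gain estimates $\hat g_i\ge0$, set $\hat g=\hat g_i$ on $E_i$ and $\hat g=0$ on $Z$. For a weight function $\omega$, define

$$
F_\sigma(s)=\mathbb P_s(s_\theta\in Z),\qquad
\tau_\sigma(s)=\mathbb E_s\theta,\qquad
U^\omega_\sigma(s)=\mathbb E_s\Big[\sum_{t<\theta}\omega(s_t)c_t+\hat g(s_\theta)\Big].
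$$

Write $U_\sigma=U_\sigma^{p^*}$ and $F^*=1-p^*$. For $\pi^\circ\in\Pi_{\max}$, let $\sigma^\circ$ follow $\pi^\circ$ and stop on entering $Z$ or a recurrent class of $\pi^\circ$.

**Lemma 4.1 (Reduction).**

(a) For each $i$, let $\pi_i$ have full support on the actions of $E_i$ and gain at most $\hat g_i$. Let $\pi$ follow $\sigma$ and commit to $\pi_i$ when $\sigma$ stops in $E_i$. Then $p_\pi=1-F_\sigma$ and $V_\pi\le U_\sigma$ at every state from which $\sigma$ stops almost surely.

(b) The rule $\sigma^\circ$ is proper and $F_{\sigma^\circ}=F^*$. If $\hat g_i=g_i^*$ for all $i$, then $U_{\sigma^\circ}\le V_{\pi^\circ}$.

### 4.2 High-Level Intuition

**Adding the tolerances.** Normalize the cost and charge $M$ for failure. A planner with error $\epsilon$ on this scale returns a rule whose probability regret $R$ and excess cost satisfy

$$
\text{excess cost}\le M(2\epsilon-R).
$$

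A large $M$ makes $R$ small but permits excess cost of order $M\epsilon$. This is where the product of tolerances comes from. The same inequality shows, however, that a rule with $R\gg\epsilon$ *saves* cost of order $MR$. We double $M$ until the regret becomes small and then mix the last two rules, so that the saving cancels the excess.

The mixing weight requires $R$ only up to a constant factor. We include a small charge per step in $R$. A slow rule is harder to evaluate, but it then has a larger $R$ and needs less precision.

**Capping the horizon.** Occupation measures and stationary distributions are ratios of polynomials of degree at most $S$ with nonnegative coefficients. Relative accuracy $\epsilon/S$ in the transition probabilities therefore suffices, however long the runs are.

### 4.3 Additional Assumptions and Definitions

**Assumption 1.** Every nonzero entry of $P$ is at least a known $\beta>0$.

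**Assumption 2.** We are given $T,h\ge1$ and $B\ge G>0$ with the following properties.

1. Some $\pi^\circ\in\Pi_{\max}$ with $V_{\pi^\circ}(d_0)\le V^*+\epsilon_V/4$ satisfies $\tau_{\sigma^\circ}(s)\le T$ and $\mathbb E_s^{\sigma^\circ}\sum_{t<\theta}c_t\le B$ for all $s$.
2. Every pair in an AMEC has $\lambda c(s,a)\le G$.
3. Each $E_i$ has a stationary policy $\pi$ and a function $b$ with $\lambda c_\pi+P_\pi b-b\le g_i^*$ and $\max b-\min b\le hG$.

Every instance satisfies Assumption 2 for some finite parameters. Other policies may be arbitrarily slow.

### 4.4 Main Algorithm

The algorithm has four stages. Each of the first three uses fresh samples.

1. Learn the support of $P$, and compute the AMECs and $Z$.
2. Compute $(\pi_i,\hat g_i)$ by Proposition 4.2 or 4.4(a), whichever needs fewer samples.
3. Compute a rule, or a mixture of two, by Proposition 4.3 or 4.4(b), whichever needs fewer samples.
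4. Combine them as in Lemma 4.1(a).

In the following propositions the support is known, sample counts are per pair, and the conclusions hold with probability at least $1-\delta$. All the procedures are efficient.

**Proposition 4.2 (Recurrent planning).** For $\epsilon\in(0,1)$, $\tilde O(h/\epsilon^2)$ samples give full-support policies $\pi_i$, with gains $g(\pi_i)$, and numbers $\hat g_i$ such that $g(\pi_i)\le\hat g_i\le g_i^*+3\epsilon G$.

**Proposition 4.3 (Transient planning).** Fix $\hat g_i\in[0,G]$ and $0<\epsilon\le1/18$. Then $\tilde O(T/\epsilon^2)$ samples give a mixture of at most two deterministic proper rules with

$$
F(d_0)\le F^*(d_0)+18\epsilon,\qquad U(d_0)\le U_{\sigma^\circ}(d_0)+6\epsilon B .
$$

**Proposition 4.4 (Horizon-free planning).** Let $\rho\in(0,1]$ and $\nu>0$. Under Assumption 1 alone, $O(S^2\beta^{-1}\rho^{-2}\log(2SA/\delta))$ samples give:

(a) full-support policies $\pi_i$ and numbers $\hat g_i$ with $g(\pi_i)\le\hat g_i\le e^{2\rho}g_i^*+\nu$;

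(b) for any $\hat g\ge0$, a rule $\sigma$ that stops almost surely from $d_0$ and satisfies, for every $\pi^\circ\in\Pi_{\max}$,
$$1-F_\sigma(d_0)\ge e^{-4\rho}p^*(d_0),\qquad U_\sigma(d_0)\le e^{4\rho}U_{\sigma^\circ}(d_0);$$

(c) an empirical kernel under which $p_\pi$ and $V_\pi$ are correct up to a factor $e^{3\rho}$, simultaneously for all stationary policies and all states.

## 5 End-To-End Guarantees

Let $n^\star$ be the quantity displayed in the abstract.

**Theorem 5.1 (Sample complexity).** Under Assumptions 1 and 2, the algorithm of Section 4.4 efficiently solves Problem 1 with $\tilde O(n^\star)$ samples per state-action pair.

**Theorem 5.2 (Matching lower bound).** Let $S\ge4$, $A\ge2$, $\beta\le1/4$, $T,h\ge136$, $B\ge G>0$ and $\lambda>0$. Let $\epsilon_\varphi\le1/1200$, $\epsilon_V\le G/1200$ and $\delta\le1/10$. Suppose that an algorithm makes at most $N$ adaptive queries and solves Problem 1 on every instance satisfying Assumptions 1 and 2. Then $N=\Omega(SA\,n^\star)$, with a universal constant. This holds already for the formula "always eventually goal".

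The next result needs no bound on time, cost or mixing.

**Theorem 5.3 (Relative error).** Under Assumption 1, for any $\epsilon\in(0,1]$ and $\nu>0$, $O(S^2\beta^{-1}\epsilon^{-2}\log(2SA/\delta))$ samples per pair suffice to compute efficiently a two-phase policy that, with probability at least $1-\delta$, satisfies

$$
p_\pi(d_0)\ge(1-\epsilon)p^*(d_0),\qquad V_\pi(d_0)\le(1+\epsilon)V^*+\nu .
$$

If efficiency is not required, the policy can be taken stationary.

The sample size does not depend on $\nu$. It is optimal up to the logarithm, by Theorem 5.2 with large $T$.

**Corollary 5.4 (All initial states).** Under Assumptions 1 and 2, let $\epsilon_V\le B$. With $\tilde O\big(n^\star+TB^2/(\epsilon_\varphi^2\epsilon_V^2)\big)$ samples per pair, one can efficiently compute a single two-phase policy that, with probability at least $1-\delta$, has $p_\pi\ge p^*-\epsilon_\varphi$ and $V_\pi\le V_{\pi^\circ}+\epsilon_V$ at every state.

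**Comparison with (1).** Suppose costs lie in $[c_{\min},c_{\max}]$ and $\bar V\ge\max\{\epsilon_V,c_{\min},\lambda c_{\max}\}$. The following applies to both Theorem 5.1 and Corollary 5.4.

- If $\bar V$ bounds the expected cost of $\sigma^\circ$, take $B=\bar V$ and $T=\bar V/c_{\min}$. The transient term improves by a factor of order at least $S^2\bar V/(c_{\min}\epsilon_\varphi^2)$.
- If $\bar V$ bounds that cost only conditionally on acceptance, the term still improves by at least $\epsilon_\varphi^{-2}$, up to logarithms (Lemma A.1).
- If gain-optimal policies have ergodicity coefficient at most $\bar\Delta$, the series $b=\sum_tP_\pi^t(\lambda c_\pi-g_i^*)$ gives $h=1/(1-\bar\Delta)$ with $G=\lambda c_{\max}$. This replaces $\sum_i|E_i|^2/(1-\bar\Delta)^2$.

## 6 Related Work

**Learning with temporal specifications.** Without extra information, general LTL objectives are not PAC-learnable [5, 6]. The cost of detecting one rare transition appears in [7]. For satisfaction probability alone, there are guarantees in terms of recurrence time [8] and expected conditional distance [9], as well as asymptotic guarantees [10].

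Křetínský, Pérez and Raskin [11] learn mean payoff under parity constraints, given $\beta$ and the support. They use the perturbation bounds of Solan [12] and Chatterjee [13]. Together with a multiplicative Chernoff bound, those bounds already give $\tilde O(S^2/(\beta\epsilon^2))$ for a single bounded objective of this kind. Proposition 4.4 applies the same principle to the objective of [1]. We know of no earlier matching lower bound.

**Single objectives.** Chen et al. [16] obtain the per-pair rate $\min\{T,B/c_{\min}\}B^2/\epsilon^2$ for shortest paths. Zurek and Chen [17, 18] obtain $h/\epsilon^2$ for average reward. The rate in Proposition 4.2 is theirs; we give a short proof that also supplies the full-support policy and the upper bound on its gain that we need.

**Constraints.** Near-optimal bounds for constrained MDPs are known for discounted [19] and average-reward [20] criteria with a given threshold. Here the threshold $p^*$ is unknown, transient cost is undiscounted, and only accepted runs are charged. Linear programs for known models with dead ends appear in [28].

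**Techniques.** Lemma A.2 combines the absorbing-state argument of [21], the monotone bonus of [22], pessimism as in [23, 24], and the total-variance argument of [25]. The testing step of our lower bound follows [27]. The ingredients specific to this paper are the weighted stopping reduction, the cancellation argument of Proposition 4.3, and the corridor lower bound.

## 7 Discussion

The statistical difficulty of LTL-constrained optimization grows with the horizon until the horizon reaches $S^2/\beta$, and then stops growing. Enforcing the specification and optimizing the cost contribute additively.

Some limits remain. The short-horizon procedures take $T$, $B$ and $h$ as inputs, whereas [1] estimates its ergodicity coefficient from data. We do not know whether the additive rate is attainable by one stationary policy for all initial states. The recurrent term of the lower bound concerns admissible policies, and does not cover policies that keep learning after deployment, as those of [11] do.

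## Appendix A. Analysis: Statements with Proof

We divide $\delta$ among the subroutine calls by a union bound, which changes only logarithmic factors.

### A.1 Sample Complexity Guarantees

**Proof of Theorem 5.1.** After $\lceil\beta^{-1}\log(S^2A/\delta)\rceil$ samples per pair, every possible transition has been observed with probability at least $1-\delta$.

The second stage arranges that

$$
g(\pi_i)\le\hat g_i\le\min\{G,\ g_i^*+\epsilon_V/4\}. \tag{2}
$$

If $\epsilon_V\ge4G$, use uniform policies and $\hat g_i=G$. Otherwise use Proposition 4.2 with $\epsilon=\epsilon_V/(12G)$, or Proposition 4.4(a) with $\rho=\epsilon_V/(32G)$ and $\nu=\epsilon_V/8$, and cap $\hat g_i$ at $G$. This takes $\tilde O(\min\{h,S^2/\beta\}G^2/\epsilon_V^2)$ samples. Lemma 4.1(b) now gives $U_{\sigma^\circ}\le V_{\pi^\circ}+\epsilon_V/4$. We also have $U_{\sigma^\circ}\le B+G\le2B$.

In the third stage use Proposition 4.3 with $\epsilon=\min\{\epsilon_\varphi/18,\epsilon_V/(12B)\}$, or Proposition 4.4(b) with $\rho=\min\{\epsilon_\varphi/4,\epsilon_V/(32B)\}$. The cheaper choice uses the middle term of $n^\star$, up to logarithms. Either gives

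$$
F(d_0)\le F^*(d_0)+\epsilon_\varphi,\qquad U(d_0)\le U_{\sigma^\circ}(d_0)+\epsilon_V/2 .
$$

By Lemma 4.1(a), the probability requirement holds, and $V_\pi(d_0)\le V_{\pi^\circ}(d_0)+3\epsilon_V/4\le V^*+\epsilon_V$. ∎

**Proof of Theorem 5.3.** Learn the support, and apply Proposition 4.4 with $\rho=\epsilon/12$ and slack $\nu/2$. Parts (a) and (b), with Lemma 4.1, give $p_\pi(d_0)\ge e^{-4\rho}p^*(d_0)$ and

$$
V_\pi(d_0)\le e^{4\rho}\big(e^{2\rho}V_{\pi^\circ}(d_0)+\nu/2\big)\quad\text{for every }\pi^\circ\in\Pi_{\max}.
$$

Take the infimum and use $e^{\epsilon/2}\le1+\epsilon$.

For a stationary output, consider the stationary policies whose empirical acceptance probability at $d_0$ is at least $e^{-6\rho}$ times the empirical maximum. By (c), this set contains $\Pi_{\max}$. Choose a member whose empirical value is within $\nu/2$ of the infimum over the set. Then (c) gives $p_\pi(d_0)\ge e^{-12\rho}p^*(d_0)$ and $V_\pi(d_0)\le e^{6\rho}V^*+\nu$. ∎

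Corollary 5.4 is proved at the end of Section A.5.

### A.2 Reduction Proofs

**Proof of Lemma 4.1.** (a) Under $\pi_i$, the set $E_i$ is a recurrent class containing an accepting state. So, almost surely, the run is accepted exactly when $\sigma$ stops in $W$. On that event $\kappa\le\theta$, and the gain is at most $\hat g(s_\theta)$. Given the history through $(s_t,a_t)$, acceptance has probability at most $P_{s_ta_t}p^*\le p^*(s_t)$. Hence

$$
\mathbb E\Big[\mathbf 1_{\mathrm{acc}}\sum_{t<\theta}c_t\Big]\le\mathbb E\sum_{t<\theta}p^*(s_t)c_t, \tag{3}
$$

which proves (a).

(b) A recurrent class of $\pi^\circ$ outside $Z$ has positive acceptance probability, so it contains an accepting state. With the actions used by $\pi^\circ$, it is an end component inside some $E_i$, and its gain is at least $g_i^*$. Thus $\sigma^\circ$ is a proper rule, $F_{\sigma^\circ}=F^*$, and $\kappa=\theta$ on accepted runs.

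Since $p^*=P_{\pi^\circ}p^*$, every action used by $\pi^\circ$ satisfies $P_{sa}p^*=p^*(s)$. So (3) is an equality for $\pi^\circ$, and the claim follows. ∎

**Lemma A.1 (Conditional and unconditional cost).** Suppose $c\ge c_{\min}>0$ and $\bar V\ge\max\{c_{\min},G\}$. Suppose also that $\mathbb E_s^{\pi^\circ}[\sum_{t<\theta}c_t\mid\mathrm{acc}]\le\bar V$ for all $s\notin Z$. Then one may take $B=2K\bar V$ and $T=B/c_{\min}$, where

$$
K=\min\{S,\ 1+(\bar V/c_{\min})\log_2(1/\beta)\}.
$$

In particular, $TB^2=\tilde O(S^2\bar V^4/c_{\min}^2)$.

*Proof.* Let $D_j=\{s:2^{-j-1}<p^*(s)\le2^{-j}\}$. From $s\in D_j$, equality in (3) gives $\mathbb E_s\sum_{t<\theta}p^*(s_t)c_t\le2^{-j}\bar V$. The expected cost paid in $D_j$ is therefore at most $2\bar V$. By the strong Markov property, this holds from every initial state.

From each $s\notin Z$ there is a path to $W$ of length at most $\bar V/c_{\min}$, so $p^*(s)\ge\beta^{\bar V/c_{\min}}$. Hence at most $K$ of the sets $D_j$ are nonempty. Summing over them bounds the cost, and dividing by $c_{\min}$ bounds the time. For the last claim, bound two factors of $K^3$ by $S$ and the third by the other term of the minimum. ∎

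### A.3 Pessimistic Certificates

**Lemma A.2.** Fix real running costs $\ell(s,a)$, a function $f$ with values in $[0,1]$, and a possibly empty set of allowed actions at each state. Draw $n\ge2$ fresh samples per pair, and put $\iota=\log(10SAn/\delta)$. One can efficiently compute $w$ with $0\le w\le f$, and an allowed action $a(s)$ wherever $w(s)<f(s)$, such that the following hold with probability at least $1-\delta$.

(a) If $w(s)<f(s)$, then $w(s)\ge\ell(s,a(s))+P_{s,a(s)}w$.

(b) Consider any policy using allowed actions, started at $s$, and any stopping time $\theta$ with $\tau=\mathbb E\theta<\infty$. Suppose that at each $t<\theta$, either $w(s_t)>1/n$ or $\ell_t\ge0$. Put $\Lambda=\mathbb E\sum_{t<\theta}(\ell_t)_+$. Then for every $\alpha\in(0,1/4]$,

$$
w(s)\le\mathbb E\Big[\sum_{t<\theta}\ell_t+w(s_\theta)\Big]+2\alpha(1+2\Lambda)+\frac{88\,\iota\tau}{\alpha n}.
$$

*Proof.* Put $x=\iota/n$. For a given pair, let $\mathrm{sd}$ and $\widehat{\mathrm{sd}}$ be the standard deviations under $P_{sa}$ and under its empirical estimate $\hat P_{sa}$. For $v\in[0,1]^S$ define

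$$
\mathrm{pen}_{sa}(v)=\max\{4\sqrt x\,\widehat{\mathrm{sd}}(v),\,30x\},\qquad
\Phi_{sa}(v)=\big(1-\tfrac1n\big)\big(\hat P_{sa}v+\mathrm{pen}_{sa}(v)\big),
$$

$$
(\mathcal Tv)(s)=\min\Big\{f(s),\ \min_a\big[\ell(s,a)+\Phi_{sa}(v)\big]_+\Big\}.
$$

*Contraction.* The function $\hat P_{sa}v+\mathrm{pen}_{sa}(v)$ is convex. At each point, it has either $\hat P_{sa}$ or the vector with entries

$$
\hat P_{sa}(y)\Big(1+4\sqrt x\,\frac{v(y)-\hat P_{sa}v}{\widehat{\mathrm{sd}}(v)}\Big)
$$

as a subgradient. In the second case $4\sqrt x/\widehat{\mathrm{sd}}(v)\le16/30$. Both are therefore probability vectors, so the function is monotone and $1$-Lipschitz in the sup norm on the cube. It follows that $\mathcal T$ is a monotone $(1-1/n)$-contraction of the cube.

Let $v^\dagger$ be its fixed point, and output $w=\mathcal T^{\lceil n\log n\rceil}f$. Since $\mathcal Tf\le f$, the iterates decrease, and

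$$
w-1/n\le v^\dagger\le\mathcal Tw\le w. \tag{4}
$$

Let $a(s)$ minimize $\ell(s,a)+\Phi_{sa}(w)$.

*Concentration.* For $u\in[0,1]$, let $v^{s,u}$ be the fixed point obtained when coordinate $s$ of $\mathcal T$ is replaced by the constant $u$. It is independent of the samples at $s$. Moreover $v^\dagger=v^{s,v^\dagger(s)}$, and contraction gives $\|v^{s,u}-v^{s,u'}\|_\infty\le|u-u'|$.

For a fixed $z\in[0,1]^S$, Theorems 4 and 10 of [26] imply that, with probability at least $1-5e^{-\iota}$,

$$
|(\hat P_{sa}-P_{sa})z|\le2\sqrt x\,\widehat{\mathrm{sd}}(z)+5x,\qquad
\widehat{\mathrm{sd}}(z)\le\mathrm{sd}(z)+2\sqrt x .
$$

Apply this to $z=v^{s,u}$ for all pairs $(s,a)$ and all $u\in\{0,1/n,\dots,1\}$. The total failure probability is at most $\delta$. For each $s$, one of these vectors is within $2/n$ of $w$. Standard deviations are $1$-Lipschitz in the sup norm, so

$$
|(\hat P_{sa}-P_{sa})w|\le2\sqrt x\,\widehat{\mathrm{sd}}(w)+13x\le\mathrm{pen}_{sa}(w)-2x,\qquad
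\widehat{\mathrm{sd}}(w)\le\mathrm{sd}(w)+6\sqrt x .
$$

Using $x\ge1/n$ and $n\ge2$, we obtain

$$
P_{sa}w\le\Phi_{sa}(w)\le P_{sa}w+8\sqrt x\,\mathrm{sd}(w)+108x. \tag{5}
$$

Part (a) follows from $\mathcal Tw\le w$ and the first inequality in (5).

*Accumulated error.* If $w(s)>1/n$ or $\ell(s,a)\ge0$, then (4), (5) and the AM–GM inequality give

$$
w(s)\le\ell(s,a)+P_{sa}w+e_{sa},\qquad e_{sa}:=\alpha\operatorname{Var}_{sa}(w)+44x/\alpha. \tag{6}
$$

Since $0\le w\le1$, it follows that

$$
\operatorname{Var}_{sa}(w)\le P_{sa}(w^2)-w(s)^2+2\big(\ell(s,a)_++e_{sa}\big).
$$

Let $\mathcal E=\mathbb E\sum_{t<\theta}e_{s_ta_t}$, which is finite. Summing the last inequality up to $\theta$ bounds the expected total variance by $1+2\Lambda+2\mathcal E$. Thus

$$
\mathcal E\le\alpha(1+2\Lambda+2\mathcal E)+44x\tau/\alpha .
$$

As $\alpha\le1/4$, we get $\mathcal E\le2\alpha(1+2\Lambda)+88x\tau/\alpha$. Summing (6) up to $\theta$ proves (b). ∎

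### A.4 Recurrent Planning Proofs

**Proof of Proposition 4.2.** Work inside one AMEC. Put $r=\lambda c/G\in[0,1]$ and $g^*=g_i^*/G$, and take $n\ge12000\,h\iota/\epsilon^2$. For every positive multiple $g\le3$ of $\epsilon$, apply Lemma A.2 with $f\equiv1$ and $\ell=(r-g)/(4h)$, using one common batch. Say that $g$ *passes* if $w<1$ everywhere.

Suppose $g$ passes. By part (a), the selected actions satisfy $r+4h(Pw-w)\le g$. For every action, the left side is at most $5h$. Play a uniformly random action of the AMEC with probability $\epsilon/(5h)$, and the selected action otherwise. This policy has full support. Averaging over its stationary distribution shows that its average of $r$ is at most $g+\epsilon$.

Now suppose $g\ge g^*+\epsilon$. From any state $s$, follow the policy of Assumption 2(3). Stop when $w(s_t)\le1/n$ or when $t=\lceil16h/\epsilon\rceil$, and let $\tau$ be the mean stopping time. The bias inequality and Markov's inequality give

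$$
\mathbb E\sum_{t<\theta}\ell_t\le\frac14-\frac{\epsilon\tau}{4h},\qquad
\mathbb Ew(s_\theta)\le\frac1n+\frac{\epsilon\tau}{16h},\qquad
\Lambda\le\frac{\tau}{4h}.
$$

Part (b), with $\alpha=\epsilon/16$, yields

$$
w(s)\le\frac14+\frac1n+\frac\epsilon8+\frac{\epsilon\tau}{h}\Big(-\frac14+\frac1{16}+\frac1{16}+\frac18\Big)<1 .
$$

So the smallest passing $g$ is at most $g^*+2\epsilon$. Return its policy and $\hat g_i=G(g+\epsilon)$. ∎

### A.5 Transient Planning Proofs

Throughout this section, $\epsilon\le1/18$ and $\xi=\epsilon/T$. Each batch has $n\ge30000\,T\iota/\epsilon^2$ samples per pair.

**Lemma A.3.** Fix running costs at least $\xi$ and terminal costs in $[0,1]$. Let $J_\sigma$ be the expected total cost of a rule. Suppose a proper rule $\sigma'$, which need not be known, has $J_{\sigma'}\le2+2\epsilon$ everywhere. With probability at least $1-\delta$, one batch gives a deterministic proper rule $\sigma$ and a function $y$ with

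$$
J_\sigma\le y\le J_{\sigma'}+\tfrac12(\epsilon+\xi\tau_{\sigma'})
$$

at every state. If $\sigma'$ is deterministic and known, one can arrange $\sigma=\sigma'$.

*Proof.* Divide all costs by $4$. Let $f$ be the scaled terminal cost where stopping is permitted, and $1$ elsewhere. Allow no actions on $Z$. Apply Lemma A.2 and set $y=4w$.

Part (b) for $\sigma'$, with $\Lambda\le3/4$ and $\alpha=\epsilon/40$, gives

$$
y\le J_{\sigma'}+\frac\epsilon2+\frac{14080\,\iota\,\tau_{\sigma'}}{\epsilon n}\le J_{\sigma'}+\tfrac12(\epsilon+\xi\tau_{\sigma'}).
$$

Since $\xi\tau_{\sigma'}\le J_{\sigma'}$, this implies $y<4$.

Let $\sigma$ stop where $w=f$ and play $a(s)$ elsewhere. Because $w<1$, it stops only where permitted. By part (a), $y(s_t)$ plus the accumulated running cost is a nonnegative supermartingale up to $\theta$. Each step costs at least $\xi$, so $\sigma$ is proper and $J_\sigma\le y$. For the last claim, permit only the choices made by $\sigma'$. ∎

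**Proof of Proposition 4.3.** Write $L_\sigma=F_\sigma+\xi\tau_\sigma$, so that $L_{\sigma^\circ}\le F^*+\epsilon$. Steps 1–3 use three independent batches.

*Step 1: weights.* Apply Lemma A.3 to the objective $L$ with $\sigma'=\sigma^\circ$. It returns $y$ with $F^*\le y\le F^*+2\epsilon$. Set $\omega=\min\{1,1-y+2\epsilon\}$. Then $p^*\le\omega\le p^*+2\epsilon$, so

$$
U_\sigma\le U_\sigma^\omega\ \text{ for all }\sigma,\qquad U^\omega_{\sigma^\circ}\le U_{\sigma^\circ}+2\epsilon B. \tag{7}
$$

Put $u_\sigma=U^\omega_\sigma/(2B)$ and $u^\circ=u_{\sigma^\circ}$. Note that $u^\circ\le1$.

*Step 2: candidates.* Let $m=\lceil\log_2(1/\epsilon)\rceil$. For $j=0,\dots,m$, apply Lemma A.3 to $L+2^{-j}u$ with $\sigma'=\sigma^\circ$, and call the resulting rule $\sigma_j$. Write $u_j=u_{\sigma_j}$ and $R_j=L_{\sigma_j}-F^*$. At every state,

$$
u_j-u^\circ\le2^j(2\epsilon-R_j),\qquad 0\le\xi\tau_{\sigma_j}\le R_j\le2\epsilon+2^{-j}. \tag{8}
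$$

The first inequality rearranges $L_{\sigma_j}+2^{-j}u_j\le F^*+2\epsilon+2^{-j}u^\circ$. The others use $F_{\sigma_j}\ge F^*$, $u_j\ge0$ and $u^\circ\le1$.

*Step 3: coarse evaluation.* By (8), $L_{\sigma_j}\le2+2\epsilon$. Apply the last claim of Lemma A.3 to each $\sigma_j$ with objective $L$. Since $\xi\tau_{\sigma_j}\le R_j$, it returns $y_j$ with

$$
L_{\sigma_j}\le y_j\le L_{\sigma_j}+\tfrac12(\epsilon+R_j).
$$

For the rest of the proof, evaluate all functions at $d_0$. The known number $\hat R_j=y_j-y+2\epsilon$ satisfies

$$
R_j\le\hat R_j\le\tfrac32R_j+\tfrac52\epsilon. \tag{9}
$$

*Step 4: cancellation.* We have $R_m\le3\epsilon$, so $\hat R_m\le7\epsilon$. Let $j$ be the smallest index with $\hat R_j\le9\epsilon$.

If $j=0$, return $\sigma_0$. Its excess failure probability is at most $9\epsilon$, and $u_0\le u^\circ+2\epsilon$.

Otherwise put $z=9\epsilon/\hat R_{j-1}<1$. Use $\sigma_{j-1}$ with probability $z$ and $\sigma_j$ with probability $1-z$. The excess failure probability is at most $zR_{j-1}+R_j\le18\epsilon$. By (9),

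$$
zR_{j-1}\ge\tfrac23\big(9\epsilon-\tfrac52\epsilon\big)>4\epsilon .
$$

By (8), the value of $u$ for the mixture exceeds $u^\circ$ by at most

$$
2^{j-1}\big[z(2\epsilon-R_{j-1})+4(1-z)\epsilon\big]\le2^{j-1}(4\epsilon-zR_{j-1})\le0 .
$$

In both cases $u\le u^\circ+2\epsilon$. With (7), this gives $U\le U_{\sigma^\circ}+6\epsilon B$. ∎

**Proof of Corollary 5.4.** Arrange (2), and run Steps 1 and 2 with $\epsilon=\epsilon_\varphi\epsilon_V/(36B)$. Choose $j$ with $2/\epsilon_\varphi\le2^j\le4/\epsilon_\varphi$. At every state, (7) and (8) give $R_j\le\epsilon_\varphi$ and

$$
U_{\sigma_j}-U_{\sigma^\circ}\le4\cdot2^j\epsilon B+2\epsilon B\le\epsilon_V/2 .
$$

Apply Lemma 4.1. ∎

### A.6 Horizon-Free Planning Proofs

The next lemma is classical [14, 15].

**Lemma A.4.** Let $Q$ and $Q'$ be stochastic matrices with $e^{-\zeta}Q\le Q'\le e^\zeta Q$ entrywise. The following quantities agree for the two chains up to a factor $e^{2S\zeta}$:

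- the entries of $(I-Q_{DD})^{-1}$, for any set $D$ of at most $S$ states that is left almost surely;
- the stationary probabilities of any recurrent class with at most $S$ states.

*Proof.* By the spanning-forest formulas [15], each quantity is a ratio of two polynomials in the off-diagonal transition probabilities, with nonnegative coefficients and degree at most $S$. Each polynomial changes by a factor of at most $e^{S\zeta}$. ∎

**Proof of Proposition 4.4.** Put $\zeta=\rho/(2S)$. By the multiplicative Chernoff bound, the stated sample size gives $e^{-\zeta}P\le\hat P\le e^\zeta P$ with probability at least $1-\delta$. The same inequalities then hold for the chain of every stationary policy or rule, with stopping viewed as a move to an extra state. The two models have the same AMECs, the same set $Z$, and the same proper rules. Lemma A.4 applies with factor $e^\rho$.

(a) In $E_i$, compute the optimal empirical gain $\tilde g$, an optimal policy and its bias $b$. Applying Lemma A.4 to a recurrent class of a truly optimal policy gives $\tilde g\le e^\rho g_i^*$.

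Put $\nu'=e^{-\rho}\nu$. Mix in uniformly random actions of $E_i$ with probability $\nu'/(\nu'+\lambda\max c+\max b-\min b)$. The resulting policy $\pi_i$ satisfies $\lambda c_{\pi_i}+\hat P_{\pi_i}b-b\le\tilde g+\nu'$, so its empirical gain is at most $\tilde g+\nu'$. By Lemma A.4, $\hat g_i=e^\rho(\tilde g+\nu')$ has the required properties.

(b) Compute the maximal empirical probability $\hat p$ of reaching $W$. In each model, the maximum is attained by a proper rule, and $1-F_\sigma$ is a nonnegative combination of expected visit counts with coefficients determined by $\sigma$. Hence $e^{-\rho}p^*\le\hat p\le e^\rho p^*$.

Introduce variables $\mu(s,a)\ge0$ and $\mu(s,\mathrm{stop})\ge0$ for the choices permitted to a rule. Minimize

$$
\sum_{s,a}\mu(s,a)c(s,a)\hat p(s)+\sum_s\mu(s,\mathrm{stop})\hat g(s)
$$

subject to

$$
\mu(s,\mathrm{stop})+\sum_a\mu(s,a)=d_0(s)+\sum_{s',a}\mu(s',a)\hat P(s\mid s',a)\quad\text{for all }s,
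$$

$$
\sum_{s\in W}\mu(s,\mathrm{stop})\ge e^{-2\rho}\hat p(d_0).
$$

The empirical occupation measure of every $\sigma^\circ$ is feasible.

Let $\sigma$ choose proportionally to an optimal $\mu$, and arbitrarily at states of zero mass, which it never reaches. Its empirical occupation measure is the least nonnegative solution of its flow equations, so it is at most $\mu$. Thus $\sigma$ stops almost surely from $d_0$. Both measures have total stopping mass one, so their stopping masses coincide. Therefore

$$
1-F_\sigma(d_0)\ge e^{-3\rho}\hat p(d_0)\ge e^{-4\rho}p^*(d_0).
$$

The empirical objective of $\sigma$ is at most that of $\sigma^\circ$. For each of these rules, the empirical objective and $U(d_0)$ agree up to a factor $e^{2\rho}$. This gives the cost bound.

(c) Fix a stationary $\pi$. Its recurrent classes are the same in both models. Let $N$ be its matrix of expected visits to transient states. Each probability $\mathbb P_s(\text{enter }C)$ of entering a recurrent class $C$ changes by a factor of at most $e^{\rho+\zeta}$, and so does $p_\pi$. Each class gain $g_C$ changes by a factor of at most $e^\rho$. Finally,

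$$
V_\pi(s)=\sum_{s',a}N(s,s')\pi(a\mid s')c(s',a)\,P_{s'a}p_\pi+\sum_{C\text{ accepting}}\mathbb P_s(\text{enter }C)\,g_C,
$$

where the first sum is zero for recurrent $s$. Every term changes by a factor of at most $e^{2\rho+2\zeta}\le e^{3\rho}$. ∎

## Appendix B. Lower Bound on Sample Complexity

We prove Theorem 5.2 with four families of instances, one for each term of $n^\star$ after expanding the product. The largest term is at least $n^\star/4$, so this suffices.

### B.1 A Testing Lemma

Each family has $M$ *controlled states*, with $A$ actions each. At each controlled state $l$, a special action $a_l$ is chosen independently and uniformly. The ordinary actions at $l$ share one transition law. From the algorithm's output we will read a distribution $z_l$ over the actions at $l$. Put $x_l=z_l(a_l)$ and $\bar x=M^{-1}\sum_lx_l$.

**Lemma B.1.** Suppose that either $\mathrm{KL}(\text{ordinary}\,\|\,\text{special})\le2\chi$, or the two laws have total variation distance at most $\chi$. If an algorithm with at most $N$ queries has $\mathbb E\bar x\ge3/4$, then $N\ge AM/(512\chi)$.

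*Proof.* Put $m=8N/M$. On every run, at most $M/8$ controlled states receive more than $m$ queries.

Fix $l$ and the special actions at the other states. Abort the algorithm just before its number of queries at $l$ would exceed $m$, and set $z_l=0$ in that case. Let $\mathbb P_a$ be the law of this truncated algorithm when $a_l=a$, and $\mathbb P_0$ its law when all actions at $l$ are ordinary. Let $N_a$ count its queries at $(l,a)$. Then

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\sqrt{\chi\,\mathbb E_0N_a}.
$$

In the first case this follows from the chain rule and Pinsker's inequality. In the second, a coupling gives the stronger bound $\min\{1,\chi\mathbb E_0N_a\}$.

Since $\sum_az_l(a)\le1$ and $\sum_aN_a\le m$, Jensen's inequality gives

$$
\frac1A\sum_a\mathbb E_az_l(a)\le\frac1A+\sqrt{\chi m/A}.
$$

Averaging over $l$ and the other special actions, and restoring the aborted cases, we get $3/4\le1/8+1/2+\sqrt{8\chi N/(AM)}$. This is the claim. ∎

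In each family, success will force $\bar x\ge9/10$. Since $\delta\le1/10$, the lemma then applies. Each instance is a product MDP for "always eventually goal", with the accepting states labelled *goal*.

### B.2 The Support Term

Take $M=S-1$ accepting controlled states and one rejecting sink. All costs are zero, and $d_0$ is uniform on the controlled states. The special action is a sure self-loop. An ordinary action moves to the sink with probability $\beta$ and otherwise loops. Both assumptions hold, and $p^*(d_0)=1$.

For a two-phase policy, let $z_l$ be its second-phase action distribution if it can commit at $l$, and its first-phase distribution otherwise. Acceptance from $l$ has probability zero unless $z_l(a_l)=1$. Averaging over a mixture gives $p_\pi(d_0)\le\bar x$. Success therefore forces $\bar x\ge9/10$, and Lemma B.1 with $\chi=\beta$ gives $N=\Omega(SA/\beta)$.

### B.3 The Corridor

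Let $H\ge136$ and $\epsilon\le1/1200$. Set

$$
k=\min\Big\{\Big\lfloor\frac{S-1}3\Big\rfloor,\Big\lfloor\sqrt{H/136}\Big\rfloor\Big\},\qquad
q=\max\Big\{\beta,\frac{34k^2}H\Big\},\qquad
\gamma=\frac{1200\,\epsilon}k .
$$

Then $k\ge1$, $\beta\le q\le1/4$ and $\gamma k\le1$. Checking the cases in the definitions of $k$ and $q$ gives

$$
\frac1{136}\min\Big\{H,\frac{S^2}\beta\Big\}\le\frac{k^2}q\le\frac H{34}. \tag{10}
$$

A corridor has states $0,\dots,3k$, of which $k+1,\dots,2k$ are controlled. An ordinary action moves left with probability $q$, moves right with probability $q$, and otherwise stays. The special action raises the rightward probability to $q(1+\gamma)$ at the expense of staying. Uncontrolled states have one ordinary action. For now, a move beyond an endpoint is replaced by staying. All nonzero probabilities are at least $\beta$.

Use $\lfloor S/(3k+1)\rfloor$ disjoint corridors, so that $M\ge S/8$. Let $d_0$ be uniform on their states numbered $k$. Bounding KL divergence by chi-square divergence gives

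$$
\mathrm{KL}(\text{ordinary}\,\|\,\text{special})\le q\gamma^2+4q^2\gamma^2\le2q\gamma^2. \tag{11}
$$

Consider one corridor under a stationary policy that plays the special action at $l$ with probability $x_l$. Set $x_l=0$ at uncontrolled states. The chain is reversible, with weights

$$
\mu_j(x)=\prod_{l<j}(1+\gamma x_l)\in[1,e].
$$

The edge $(j-1,j)$ has conductance $q\mu_j$. By the commute-time identity, every expected hitting time is at most

$$
(3k+1)e\cdot3k/q\le33k^2/q. \tag{12}
$$

Let $r(x)$ be the probability of reaching $3k$ before $0$ from $k$. Let $v(x)$ be the stationary mass of $\{0,\dots,k-1\}$. Since $\mu_j=1$ for $j\le k$,

$$
r(x)=\frac k{\sum_{j=1}^{3k}\mu_j(x)^{-1}},\qquad v(x)=\frac k{\sum_{j=0}^{3k}\mu_j(x)} .
$$

Write $\mathbf 1$ for the policy that always plays the special actions, and put $D=\gamma\sum_{l=k+1}^{2k}(1-x_l)$. Every weight satisfies $\mu_j(x)\le\mu_j(\mathbf 1)$. For each of the $k$ indices $j>2k$, telescoping the product gives $\mu_j(\mathbf 1)-\mu_j(x)\ge D$, and hence $\mu_j(x)^{-1}-\mu_j(\mathbf 1)^{-1}\ge D/e^2$. The denominators of $r$ and $v$ are at most $3k$ and $4ek$ respectively. Therefore

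$$
r(\mathbf 1)-r(x)\ge\frac D{9e^2}\ge\frac D{120},\qquad
v(x)-v(\mathbf 1)\ge\frac D{16e^2}\ge\frac D{120}. \tag{13}
$$

### B.4 The Three Accuracy Terms

**Probability.** Take $H=T$ and $\epsilon=\epsilon_\varphi$. Make both endpoints absorbing, let only $3k$ be accepting, and set all costs to zero. The acceptance probability is $r(x)$.

**Transient cost.** Take $H=T$ and $\epsilon=\epsilon_V/B$. Make $3k$ absorbing and accepting. From $0$, move to $3k$ surely at cost $B$, and set all other costs to zero. Every policy is accepted almost surely, and the value is $B(1-r(x))$.

In these two families the only AMECs are the cost-free states $3k$. No policy can commit earlier, so we read $z_l$ from its first phase. Assumption 2 holds by (10) and (12).

**Recurrent cost.** Take $H=h$ and $\epsilon=\epsilon_V/G$. Keep the reflecting endpoints and make every state accepting. Charge $G/\lambda$ on $\{0,\dots,k-1\}$ and zero elsewhere.

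Each corridor is irreducible under every stationary policy. Such a policy therefore has no transient phase, and its value is $Gv(x)$. Its bias span is at most $G$ times the largest expected hitting time, so Assumption 2 again follows from (10) and (12).

A two-phase policy that can commit somewhere in a corridor does so almost surely. In that case read $z_l$ from its second phase, and otherwise from its first. Its value is then at least $Gv(x)$.

**Conclusion.** In all three families, average (13) over the corridors and over the components of the output mixture. Divide the loss by $1$, $B$ or $G$ respectively. The result is at least

$$
\frac{\gamma k(1-\bar x)}{120}=10\epsilon(1-\bar x).
$$

Success therefore forces $\bar x\ge9/10$. By Lemma B.1, (10) and (11),

$$
N\ge\frac{AM}{512\,q\gamma^2}=\Omega\Big(\frac{SA}{\epsilon^2}\min\Big\{H,\frac{S^2}\beta\Big\}\Big).
$$

These are the three remaining terms of $SA\,n^\star$. Together with Section B.2, they prove Theorem 5.2. ∎
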